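# A semidefinite representable geometric mean of several matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sagnol proved that the geometric mean of two matrices with rational weights is the largest element of a set described by linear matrix inequalities (LMIs). He asked whether some mean of three or more matrices has both such a description and the ten properties of Ando, Li and Mathias. We answer this question affirmatively, for every number $N$ of matrices and all positive rational weights. For $m\times m$ matrices and weights with common denominator $\beta$, the representation has $O(18^N+3^N\log\beta)$ LMIs of size at most $2m\times 2m$, and their coefficients do not depend on $m$. For three matrices with equal weights, 57 LMIs suffice. We also show that means of this kind approximate the Karcher mean, with an error bound that is halved by every $N$ additional LMIs.

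**Keywords:** semidefinite representability, matrix geometric mean, Ando–Li–Mathias properties, Karcher mean

**AMS Classification:** 90C22, 47A64

## 1 Introduction

This article is concerned with extremal representations of matrix geometric means. We write $\mathbb S_m$, $\mathbb S_m^+$ and $\mathbb S_m^{++}$ for the symmetric, positive semidefinite and positive definite $m\times m$ matrices, and $\preceq$ for the Löwner ordering.

Sagnol [15, Theorem 4.4] showed that for a rational $p=\alpha/\beta\in(0,1]$, the weighted geometric mean $A\sharp_pB$ is the largest element of a set described by $O(\log\beta)$ LMIs of size $2m\times 2m$. Helton, Nie and Semko [8] treated the rational powers $X^p$ with $p\in[-1,2]$, and Fawzi and Saunderson [6] treated $A\sharp_pB$ in the same range. The latter authors also represent tensor products $A_1^{w_1}\otimes\cdots\otimes A_N^{w_N}$, which act on a larger space and are not means.

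For $N\ge3$ matrices, a geometric mean is expected to have the ten properties listed by Ando, Li and Mathias [3]. The usual examples are limits of iterations [3, 5] or, like the Karcher mean, solutions of transcendental equations. There are general formulas for multivariate means in terms of linear pencils [12, 13], but their coefficients may be infinite dimensional, so they do not yield semidefinite programs. Sagnol noted that his construction extends to $N$ matrices at the cost of permutation invariance, and asked whether a mean with all ten properties can be the largest element of a semidefinite representable set [15, Remark 4.7]. To our knowledge this question has remained open.

Our main result, Theorem 4.5, answers it and extends Sagnol's theorem from two matrices to any number. For every positive rational probability vector $w$, we construct a mean $G_w$ with the ten properties such that
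$$G_w(A_1,\dots,A_N)=\max_{\preceq}\ \mathcal S_w(A_1,\dots,A_N),$$
where $\mathcal S_w$ is described by finitely many LMIs, jointly linear in the $A_i$ and in auxiliary variables. The LMIs have the form considered in [15, Theorem 3.1]: they come from a scalar representation in which each variable is replaced by a symmetric $m\times m$ block. The assumption of rational weights cannot be removed.

The difficulty is to obtain permutation invariance and the determinant identity together. Poloni [14] found group-theoretic obstructions to the usual ways of building a symmetric mean from geometric means of fewer matrices. We start instead from the harmonic mean, which is symmetric but has the wrong determinant. Its defect is exactly accounted for by certain arithmetic means, and we feed these back into the arguments through a fixed point equation.

The number of LMIs is logarithmic in the denominator of $w$, but exponential in $N$. Proposition 4.7 shows that exponential size is unavoidable in a restricted class of representations which contains ours. Finally, in Section 5 we approximate the Karcher mean by representable means that keep all ten properties.

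## 2 Preliminaries

**Definition 2.1.** A set is *semidefinite representable* (SDr) if it is a linear projection of the solution set of finitely many LMIs. A concave function is SDr if its hypograph is SDr.

For $A,B\in\mathbb S_m^{++}$ and $t\in[0,1]$, put
$$A\nabla_tB=(1-t)A+tB,\qquad A\,!_t\,B=(A^{-1}\nabla_tB^{-1})^{-1},\qquad A\sharp_tB=A^{\frac12}(A^{-\frac12}BA^{-\frac12})^tA^{\frac12}.$$
We write $\sharp=\sharp_{1/2}$, $\ell(A)=\log\det A$ and $[n]=\{1,\dots,n\}$. The three operations are continuous, monotone, idempotent and invariant under congruence. We also use the following standard facts [4]:
$$A\sharp B=B\sharp A,\qquad (A\sharp_tB)^{-1}=A^{-1}\sharp_tB^{-1},\qquad (A\sharp_sB)\sharp(A\sharp_tB)=A\sharp_{\frac{s+t}2}B,\tag{1}$$
$$(aA)\sharp_t(bB)=a^{1-t}b^t(A\sharp_tB)\quad(a,b>0),\qquad \ell(A\sharp_tB)=(1-t)\ell(A)+t\ell(B).\tag{2}$$
The factorization $A^{-1}\nabla_tB^{-1}=A^{-1}(A\nabla_{1-t}B)B^{-1}$ gives the classical identity
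$$\ell(A\,!_t\,B)+\ell(A\nabla_{1-t}B)=\ell(A)+\ell(B).\tag{3}$$

For $0<t<1$, we attach to each operation $\circ\in\{\sharp,\nabla_t,!_t\}$ a linear pencil $L_\circ(A,B,X)$:
$$L_\sharp=\begin{pmatrix}A&X\\X&B\end{pmatrix},\qquad L_{\nabla_t}=(1-t)A+tB-X,\qquad L_{!_t}=\begin{pmatrix}\frac1{1-t}A-X&-X\\-X&\frac1tB-X\end{pmatrix}.$$
For $A,B\succ0$, the matrix $A\circ B$ is the largest $X\in\mathbb S_m$ with $L_\circ(A,B,X)\succeq0$. For $\sharp$ this is Ando's extremal property [2]. For $!_t$ it follows from the variational formula for parallel sums [1],
$$z^T(A\,!_t\,B)z=\min_{u+v=z}\Big(\tfrac1{1-t}u^TAu+\tfrac1tv^TBv\Big).$$
Each pencil is nondecreasing in $A$ and $B$. Hence, for $A,B,X\in\mathbb S_m$ and $A',B'\in\mathbb S_m^{++}$,
$$L_\circ(A,B,X)\succeq0,\quad A\preceq A',\quad B\preceq B'\quad\Longrightarrow\quad X\preceq A'\circ B'.\tag{4}$$

**Definition 2.2.** Consider maps $G_w:(\mathbb S_m^{++})^N\to\mathbb S_m^{++}$, defined for all $m$ and indexed by the positive rational probability vectors $w$. They have the *ALM properties* if the following weighted forms of the conditions of [3] hold for all $\mathbf A=(A_1,\dots,A_N)$.

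- **(P1)** $G_w(\mathbf A)=\prod_iA_i^{w_i}$ if the $A_i$ commute.
- **(P2)** $G_w(a_1A_1,\dots,a_NA_N)=(\prod_ia_i^{w_i})\,G_w(\mathbf A)$ for $a_i>0$.
- **(P3)** $G_w(\mathbf A)$ is unchanged when the pairs $(w_i,A_i)$ are permuted.
- **(P4)** $G_w$ is monotone.
- **(P5)** $G_w$ is continuous along decreasing sequences.
- **(P6)** $G_w(U^TA_1U,\dots,U^TA_NU)=U^TG_w(\mathbf A)U$ for invertible $U$.
- **(P7)** $G_w$ is jointly concave.
- **(P8)** $G_w(A_1^{-1},\dots,A_N^{-1})=G_w(\mathbf A)^{-1}$.
- **(P9)** $\ell(G_w(\mathbf A))=\sum_iw_i\ell(A_i)$.
- **(P10)** $(\sum_iw_iA_i^{-1})^{-1}\preceq G_w(\mathbf A)\preceq\sum_iw_iA_i$.

## 3 Lifting a network of two-variable means

The representation in [15] is a binary tree of $\sharp$-operations in which some leaves are identified with the root. In this section we allow arbitrary cycles, as well as arithmetic and harmonic means.

**Definition 3.1.** A *network* consists of disjoint finite sets $\Omega$ of *inputs* and $V$ of *nodes*, and a *root* $o\in V\cup\Omega$. Each node $v$ has two children $v_L,v_R\in V\cup\Omega$ and an operation $\circ_v\in\{\sharp,\nabla_t,!_t: t\in\mathbb Q\cap(0,1)\}$. We require that from every node some input can be reached by passing repeatedly to a child. The *size* of the network is $|V|$.

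Given $\mathbf A=(A_\omega)_{\omega\in\Omega}$, consider families $Z\in(\mathbb S_m)^{V\cup\Omega}$ with $Z_\omega=A_\omega$ for $\omega\in\Omega$. We call $Z$ *feasible* if
$$L_{\circ_v}(Z_{v_L},Z_{v_R},Z_v)\succeq0\qquad(v\in V).\tag{5}$$
We call it a *solution* if all its members are positive definite and $Z_v=Z_{v_L}\circ_vZ_{v_R}$ for all $v\in V$. Solutions are feasible. Put
$$\mathcal S(\mathbf A)=\{Z_o: Z\text{ is feasible}\}.$$

**Theorem 3.2.** *For positive definite inputs, a network has a unique solution $Z^*$. Every feasible $Z$ satisfies $Z_v\preceq Z_v^*$ for all $v$.*

*Proof.* Choose $0<a\le b$ with $aI_m\preceq A_\omega\preceq bI_m$ for all $\omega$. Put $bI_m$ at every node, and repeatedly update all nodes simultaneously by $Z_v\leftarrow Z_{v_L}\circ_vZ_{v_R}$. By monotonicity and idempotence, the iterates decrease and remain above $aI_m$. Their limit is a solution.

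Now let $Z^*$ be any solution and let $Z$ be feasible. Let $r$ be the smallest number such that $Z_u\preceq rZ_u^*$ for all $u\in V\cup\Omega$, and suppose that $r>1$. Call $u$ *strict* if $Z_u\prec rZ_u^*$. All inputs are strict.

Suppose that a node $v$ has a strict child, say $v_L$. Then $Z_{v_L}\preceq r'Z^*_{v_L}$ for some $0<r'<r$, and (4) gives
$$Z_v\preceq(r'Z^*_{v_L})\circ_v(rZ^*_{v_R})\prec rZ_v^*.$$
The strict inequality follows from (2) for $\sharp$, and from the definitions for $\nabla_t$ and $!_t$, since $0<t<1$. Thus $v$ is strict. By induction on the distance to $\Omega$, all nodes are strict, which contradicts the choice of $r$. Hence $r\le1$. Applying this to two solutions gives uniqueness. $\square$

We call $M(\mathbf A):=Z_o^*$ a *network mean*. One network defines it for all $m$.

**Corollary 3.3.** *Let $M$ be a network mean.*

1. *$M$ is monotone, jointly concave, invariant under congruence and positively homogeneous. On diagonal matrices it acts entry by entry.*
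2. *For positive semidefinite inputs, the limit $M(\mathbf A):=\lim_{\varepsilon\downarrow0}M((A_\omega+\varepsilon I_m)_\omega)$ is the largest element of $\mathcal S(\mathbf A)$. This extension is continuous along decreasing sequences.*
3. *The dual $M^\vee(\mathbf A):=M((A_\omega^{-1})_\omega)^{-1}$ is a network mean of the same size.*

*Proof.* Feasibility is preserved by increasing the inputs and by taking convex combinations, so Theorem 3.2 gives monotonicity and concavity. Congruences and direct sums map solutions to solutions, which gives the rest of (1).

As $\varepsilon\downarrow0$, the solutions for the inputs $A_\omega+\varepsilon I_m$ decrease to a family that is feasible for $\mathbf A$. Each of them dominates every family feasible for $\mathbf A$, and so does their limit. If $\mathbf A^{(j)}$ decreases to $\mathbf A$, then for every $\varepsilon>0$ we eventually have $A_\omega\preceq A_\omega^{(j)}\preceq A_\omega+\varepsilon I_m$. This proves (2).

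For (3), exchange $\nabla_t$ and $!_t$ at all nodes, and use $(A\sharp B)^{-1}=A^{-1}\sharp B^{-1}$. $\square$

Compositions of network means are network means, and the sizes add. In particular, the harmonic mean
$$H(X_1,\dots,X_q)=\Big(\frac1q\sum_jX_j^{-1}\Big)^{-1}=H(X_1,\dots,X_{q-1})\,!_{1/q}\,X_q$$
is a network mean of size $q-1$. The next lemma is Sagnol's construction [15, Section 4], with a cruder count.

**Lemma 3.4.** *For $p=\alpha/\beta\in(0,1)$, the map $(A,B)\mapsto A\sharp_pB$ is given by a network with at most $3\lceil\log_2\beta\rceil$ nodes, all of type $\sharp$. Both inputs can be reached from its root.*

*Proof.* Let $n=\lceil\log_2\beta\rceil$, and expand $\beta-\alpha$, $\alpha$ and $2^n-\beta$ in base 2. For each power $2^j$ that occurs, create a leaf of mass $2^j$, labelled $A$, $B$ or $X$ respectively. There are at most $3n$ leaves, of total mass $2^n$.

As long as several trees remain, the number of trees of smallest mass is even. Join two of them under a new node, adding their masses. When one tree is left, identify the leaves $X$ with its root.

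Give the leaves $A,B,X$ the exponents $0,1,p$, and give each node the average of the exponents of its children. The root receives $(\alpha+p(2^n-\beta))/2^n=p$. By (1), placing $A\sharp_uB$ at each node of exponent $u$ gives a solution. $\square$

Let $\pi=(\pi_1,\dots,\pi_q)$ be a positive rational probability vector with common denominator $d$, and put $t_j=\pi_j/(\pi_1+\dots+\pi_j)$. The *nested mean*
$$\mathcal N_\pi(X_1,\dots,X_q)=(\cdots(X_1\sharp_{t_2}X_2)\sharp_{t_3}\cdots)\sharp_{t_q}X_q$$
has size at most $3q\lceil\log_2d\rceil$. By (2), it satisfies $\ell(\mathcal N_\pi(X))=\sum_j\pi_j\ell(X_j)$.

**Lemma 3.5.** *Let $\mathcal C$ be a finite set and $\varepsilon\in\mathbb Q\cap(0,1)$. For $c\in\mathcal C$, let $\Psi_c$ and $\Theta_c$ be network means with input sets $\mathcal C$ and $\Omega$ respectively. For $X\in(\mathbb S_m^{++})^\Omega$, the system*
$$Y_c=\Psi_c(Y)\,\sharp_\varepsilon\,\Theta_c(X)\qquad(c\in\mathcal C)$$
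*has a unique positive definite solution. The $Y_c$ are values of nodes in the network obtained by connecting the networks of $\Psi_c$, $\Theta_c$ and $\sharp_\varepsilon$ as the system prescribes.*

*Proof.* After the connections are made, every node leads to $\Omega$ or to a node $Y_c$. By Lemma 3.4, the node $Y_c$ leads to the root of $\Theta_c$, and hence to $\Omega$. So we have a network. By Theorem 3.2 applied to each component, its solutions correspond bijectively to the positive definite solutions of the system. Theorem 3.2 applied to the whole network finishes the proof. $\square$

## 4 Semidefinite representation of a geometric mean of $N$ matrices

We first show the mechanism for three matrices.

**Example 4.1.** For $\{i,j,k\}=\{1,2,3\}$, put $B_i=(A_j\sharp A_k)\sharp_{1/3}A_i$ and consider the system
$$Y_i=(R_i\sharp R_i')\,\sharp_{1/3}\,B_i,\qquad R_i=\frac{Y_j+Y_k}2,\qquad R_i'=\frac{(Y_j\,!_{1/2}\,Y_k)+2Y_i}3 .$$
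Its solution is unique by Lemma 3.5, so $F:=H(Y_1,Y_2,Y_3)$ is a symmetric function of $A_1,A_2,A_3$. Rescaling each $A_i$ by $a_i$ multiplies all the $B_i$, and hence $F$, by $(a_1a_2a_3)^{1/3}$.

Put $\lambda=\sum_i\ell(Y_i)$. Two applications of (3) give $\ell(R_i)+\ell(R_i')+\ell(F)=\lambda$. By (2),
$$3\ell(Y_i)=\lambda-\ell(F)+\ell(B_i).$$
When we sum over $i$, the unknown $\lambda$ cancels, and we obtain $\ell(F)=\frac13\sum_i\ell(A_i)$.

Each index $i$ requires nine nodes, since $\sharp_{1/3}$ takes two, and $F$ requires one more. Thus $F\sharp F^\vee$ has size $2\cdot28+1=57$. It satisfies (P2), (P3), (P8) and (P9), and therefore all ten properties by Lemma 4.4 below. $\square$

For the general case, let the symmetric group $\mathfrak S_n$ act on the words $\{0,1,2,3\}^n$ by permuting positions, and call its orbits *$n$-orbits*. For a family $X$ of positive definite matrices indexed by an $n$-orbit $\Omega$, put
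$$(\sigma X)_\omega=X_{\sigma^{-1}\omega},\qquad \bar\ell(X)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\ell(X_\omega).$$
A network mean $M$ is *balanced* if $\ell(M(X))=\bar\ell(X)$ for all $X$.

Let $n\ge2$ and $k=\lfloor n/2\rfloor$. We use two kinds of $n$-orbits.

- $\mathcal C_n$ is the set of $k$-element subsets of $[n]$, identified with their indicator words.
- For $k<r\le n$ and $1\le s<r$, $\Omega_{r,s}$ is the set of triples $(P,J,j)$ with $J\subset P\subseteq[n]$, $|P|=r$, $|J|=s$ and $j\in P\setminus J$. A triple is identified with the word equal to $0$ outside $P$, to $1$ on $J$, to $2$ at $j$, and to $3$ elsewhere.

For $Y\in(\mathbb S_m^{++})^{\mathcal C_n}$ and $|P|\ge k$, let $H_P=H(Y_c:c\subseteq P)$. Define a family $R^{r,s}(Y)$, indexed by $\Omega_{r,s}$, by
$$R^{r,s}(Y)_{(P,J,j)}=\frac{H(H_{P\setminus\{i\}}:i\in J)+s\,H_{P\setminus\{j\}}}{s+1}.$$
Its members are network means of $Y$, and $R^{r,s}(\sigma Y)=\sigma R^{r,s}(Y)$. These families account for the determinant lost by the harmonic mean.

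**Lemma 4.2.** *For every $Y\in(\mathbb S_m^{++})^{\mathcal C_n}$,*
$$\bar\ell(Y)=\frac{k!}{n!}\,\ell(H(Y))+\sum_{r=k+1}^n\sum_{s=1}^{r-1}\frac{k!}{r!}\,\bar\ell(R^{r,s}(Y)).\tag{6}$$
*The coefficients on the right sum to $1$.*

*Proof.* Fix $P$ with $|P|=r>k$, and put $Z_i=H_{P\setminus\{i\}}$ for $i\in P$. Let $h_s$ be the average of $\ell(H(Z_i:i\in J))$ over the $s$-element subsets $J$ of $P$. Let $\rho_s$ be the average of $\ell(R^{r,s}(Y)_{(P,J,j)})$ over the pairs $(J,j)$.

Apply (3) with $A=H(Z_i:i\in J)$, $B=Z_j$ and $t=1/(s+1)$, and average over $(J,j)$. This gives $h_{s+1}+\rho_s=h_s+h_1$. Summing over $s$, we find
$$h_r+\sum_{s=1}^{r-1}\rho_s=rh_1.$$
Each $k$-element subset of $P$ lies in exactly $r-k$ of the sets $P\setminus\{i\}$. Hence $H(Z_i:i\in P)=H_P$ and $h_r=\ell(H_P)$.

Let $\eta_r$ be the average of $\ell(H_P)$ over the sets $P$ of cardinality $r$. Averaging the last display over $P$ gives
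$$\eta_r+\sum_{s=1}^{r-1}\bar\ell(R^{r,s}(Y))=r\,\eta_{r-1}.$$
Multiply by $k!/r!$ and sum over $r$. The sum telescopes to (6), because $\eta_k=\bar\ell(Y)$ and $\eta_n=\ell(H(Y))$. The last assertion follows by taking $Y_c=2I_m$ for all $c$. $\square$

**Proposition 4.3.** *For every $n\ge1$ and every $n$-orbit $\Omega$, there is a balanced network mean $M_\Omega$ with input set $\Omega$ such that $M_\Omega(\sigma X)=M_\Omega(X)$ for all $\sigma\in\mathfrak S_n$.*

*Proof.* We use induction on $n$. A $1$-orbit has one element, and we take the identity map. Let $n\ge2$ and $k=\lfloor n/2\rfloor$.

*Step 1: invariance under a subgroup.* The stabilizer of $[k]$ is $K=\mathfrak S_k\times\mathfrak S_{n-k}$. Any $n$-orbit $\Omega$ splits into $K$-orbits $\Omega'\times\Omega''$, where $\Omega'$ is a $k$-orbit and $\Omega''$ is an $(n-k)$-orbit. On such a piece, the induction hypothesis provides the mean
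$$M_{\Omega''}\Big(\big(M_{\Omega'}((X_{\omega'\omega''})_{\omega'\in\Omega'})\big)_{\omega''\in\Omega''}\Big),$$
which is balanced. It is $K$-invariant, because $\mathfrak S_k$ fixes each inner mean, while $\mathfrak S_{n-k}$ permutes them according to its action on $\Omega''$.

Combine the pieces in a fixed order by the nested mean with weights $|\Omega'||\Omega''|/|\Omega|$. The result $\Theta^\Omega$ is balanced and $K$-invariant. For $c\in\mathcal C_n$, choose $\sigma$ with $\sigma[k]=c$ and put $\Theta_c^\Omega(X)=\Theta^\Omega(\sigma^{-1}X)$. By $K$-invariance, this balanced mean does not depend on the choice of $\sigma$. Consequently,
$$\Theta^\Omega_{\tau c}(\tau X)=\Theta^\Omega_c(X)\qquad(\tau\in\mathfrak S_n).\tag{7}$$

*Step 2: collecting the defect.* Let $\varepsilon=k!/n!$ and $\pi_{r,s}=k!/((1-\varepsilon)r!)$, with the pairs $(r,s)$ listed in a fixed order. By Lemma 4.2, $\pi$ is a probability vector. Step 1 applies to the orbits $\Omega_{r,s}$, so we may define
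$$\Psi_c(Y)=\mathcal N_\pi\Big(\big(\Theta_c^{\Omega_{r,s}}(R^{r,s}(Y))\big)_{r,s}\Big)\qquad(c\in\mathcal C_n).$$
From (7) and (6) we obtain
$$\Psi_{\tau c}(\tau Y)=\Psi_c(Y),\qquad(1-\varepsilon)\,\ell(\Psi_c(Y))=\bar\ell(Y)-\varepsilon\,\ell(H(Y)).\tag{8}$$

*Step 3: feedback.* Let $Y$ be the positive definite solution of
$$Y_c=\Psi_c(Y)\,\sharp_\varepsilon\,\Theta_c^\Omega(X)\qquad(c\in\mathcal C_n),\tag{9}$$
and put $M_\Omega(X)=H(Y)$. By Lemma 3.5, this is a well-defined network mean. By (7) and (8), the family $\tau Y$ solves (9) for the input $\tau X$. Therefore $M_\Omega(\tau X)=H(\tau Y)=H(Y)$.

Finally, (2), (8) and (9) give
$$\ell(Y_c)=\bar\ell(Y)-\varepsilon\,\ell(H(Y))+\varepsilon\,\bar\ell(X).$$
Averaging over $c$ yields $\ell(H(Y))=\bar\ell(X)$, so $M_\Omega$ is balanced. $\square$

The ten properties are known to be redundant [3]. For network means, it suffices to check four.

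**Lemma 4.4.** *Network means $G_w$ that satisfy (P2), (P3), (P8) and (P9) have all the ALM properties.*

*Proof.* Corollary 3.3 gives (P4)–(P7). By simultaneous diagonalization, it also reduces (P1) to the case $m=1$, where (P1) is (P9).

For (P10), let $s>0$ be small. Consider the tuple $(I_m+sA_i)_i$ and, for each $i$, the tuple with $I_m-sA_i$ in position $i$ and $I_m$ elsewhere. These $N+1$ tuples have average $(I_m,\dots,I_m)$. Concavity, homogeneity and (P1) give
$$(N+1)I_m\succeq I_m+sG_w(\mathbf A)+\sum_i(I_m-sA_i)^{w_i}.$$
Subtract $(N+1)I_m$, divide by $s$ and let $s\to0$. We obtain $G_w(\mathbf A)\preceq\sum_iw_iA_i$. The other inequality follows from (P8). $\square$

We now come to the main result.

**Theorem 4.5** (Extremal representation of a geometric mean). *Let $N\ge2$. There are means $G_w$, indexed by the positive rational probability vectors $w\in\mathbb Q^N$, which have the ALM properties and are given by networks. Thus, for all $m$ and all $\mathbf A\in(\mathbb S_m^+)^N$,*
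$$G_w(\mathbf A)=\max_\preceq\ \mathcal S_w(\mathbf A),$$
*where $\mathcal S_w(\mathbf A)$ is defined by the LMIs (5) of a network that depends only on $w$, and $G_w$ is extended to singular matrices by continuity from above.*

*If $\beta$ is a common denominator of the $w_i$, there are $O(18^N+3^N\log\beta)$ LMIs, each of size at most $2m\times2m$, and as many additional variables in $\mathbb S_m$. The implied constant is absolute.*

*Proof.* Write $w(P)=\sum_{i\in P}w_i$. We define a network mean $F_P$ of $(A_i)_{i\in P}$ for each nonempty $P\subseteq[N]$, starting from $F_{\{i\}}=A_i$. If $|P|=n\ge2$, put
$$B_{P,c}=F_c\ \sharp_{w(P\setminus c)/w(P)}\ F_{P\setminus c},\qquad F_P=M_{\mathcal C_n}\big((B_{P,c})_c\big),\tag{10}$$
where $c$ runs over the subsets of $P$ of cardinality $\lfloor n/2\rfloor$. To apply $M_{\mathcal C_n}$ we identify $P$ with $[n]$. By Proposition 4.3, the result does not depend on this identification. By induction, $F_P$ is therefore unchanged when the pairs $(w_i,A_i)$, $i\in P$, are relabelled.

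We claim that $F_P$ satisfies (P2) and (P9) for the weights $w_i/w(P)$. Assume this for smaller sets. By (2), replacing each $A_i$ by $a_iA_i$ multiplies $B_{P,c}$ by $\prod_{i\in P}a_i^{w_i/w(P)}$, and
$$\ell(B_{P,c})=\sum_{i\in P}\frac{w_i}{w(P)}\,\ell(A_i).$$
Neither expression depends on $c$. Since $M_{\mathcal C_n}$ is positively homogeneous and balanced, the claim follows.

Thus $F=F_{[N]}$ satisfies (P2), (P3) and (P9), and so does its dual $F^\vee$. Following a standard device (see [3]), we put
$$G_w=F\sharp F^\vee .$$
This network mean satisfies the same three properties by (2), and it satisfies (P8) by (1). Lemma 4.4 gives the ALM properties, and Corollary 3.3 gives the extremal representation. The nodes are counted in the appendix. $\square$

For $N=2$, properties (P1) and (P6) force $G_w(A_1,A_2)=A_1\sharp_{w_2}A_2$, and we recover [15, Theorem 4.4] with $O(\log\beta)$ LMIs. For any $N$, rational weights are necessary: by (P1), a semidefinite representation makes $x\mapsto x^{w_i}$ semialgebraic.

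**Corollary 4.6.** *For positive rational weights $w$, the set $\{(\mathbf A,T)\in(\mathbb S_m^+)^N\times\mathbb S_m:T\preceq G_w(\mathbf A)\}$ is SDr. So is the function $\mathbf A\mapsto\operatorname{trace}K^TG_w(\mathbf A)K$, for every $m\times r$ matrix $K$.*

*Proof.* Add to (5) the conditions $A_i\succeq0$, together with $T\preceq Z_o$ or $t\le\operatorname{trace}K^TZ_oK$ respectively. $\square$

We next discuss the dependence on $N$. Take $m=1$ and equal weights, and consider a homogeneous LMI of order $d$ in variables $a_1,\dots,a_N,x,y_1,y_2,\dots$. Call it *symmetrically graded* if every row and every variable can be given a *degree* in $\mathbb R^N$ such that:

- $a_i$ has degree $e_i$, the $i$th unit vector, and $x$ has degree $(\frac1N,\dots,\frac1N)$;
- a variable occurs in the entry $(r,s)$ only if its degree is the average of the degrees of rows $r$ and $s$;
- the set of row degrees is invariant under permutations of the coordinates.

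The first two conditions say that (P2) is realized by diagonal congruences of the LMI.

**Proposition 4.7.** *Let $N\ge3$. Suppose that, in a symmetrically graded LMI of order $d$, the largest feasible $x$ is $(a_1\cdots a_N)^{1/N}$ for all $a>0$. Then*
$$d\ge\binom N{\lceil N/4\rceil}\ge2^{N/4}.$$
*For $m=1$ and equal weights, the LMIs of Theorem 4.5 form a symmetrically graded block diagonal LMI.*

The proof is in the appendix. It counts orbits, as do the lower bounds for symmetric lifts in [7, 17].

**Remark 4.8.** Proposition 4.7 does not cover arbitrary representations. We do not know whether some mean with the ALM properties has a representation of size polynomial in $N$ and $m$.

## 5 Approximation of the Karcher mean

The Karcher mean $\Lambda_w(\mathbf A)$ is the unique positive definite solution $X$ of $\sum_iw_i\log(X^{-1/2}A_iX^{-1/2})=0$. It has the ALM properties [10, 11], but in general it cannot play the role of $G_w$. Indeed, take equal weights, $E=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $E'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The entries of $x^E$ and $x^{E'}$ are rational functions of $x>0$. The only $C$ with $\Lambda(x^E,x^{E'},C)=I_2$ is $x^{-E-E'}$, whose eigenvalues are $x^{\pm\sqrt2}$. Hence $\Lambda$ is not semialgebraic.

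To approximate it, we apply to $G_w$ the fixed point deformation that Lim and Pálfia [11] used to define power means, and that Hiai [9] studied for general means. We use a theorem of Yamazaki [16]: for positive definite $B_i$,
$$\sum_iw_i\log B_i\preceq0\quad\Longrightarrow\quad\Lambda_w(B_1,\dots,B_N)\preceq I_m.\tag{11}$$

**Theorem 5.1.** *Let $G_w$ be as in Theorem 4.5, let $q\ge1$ be an integer, and put $t=2^{-q}$. For positive definite $A_i$, the equation*
$$X=G_w(X\sharp_tA_1,\dots,X\sharp_tA_N)\tag{12}$$
*has a unique positive definite solution $G_w^{(q)}(\mathbf A)$. The means $G_w^{(q)}$ have the ALM properties, and are given by networks with $Nq$ more nodes than $G_w$. If $A_i\preceq e^\Delta A_j$ for all $i,j$, then*
$$e^{-\eta}\Lambda_w(\mathbf A)\preceq G_w^{(q)}(\mathbf A)\preceq e^\eta\Lambda_w(\mathbf A),\qquad\eta=2^{-q}\Delta^2.$$

*Proof.* Since $X\sharp_{s/2}A=X\sharp(X\sharp_sA)$, each argument in (12) needs $q$ nodes. Identify $X$ with the root of $G_w$. Every node then leads to some $A_i$, so Theorem 3.2 applies as in Lemma 3.5.

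Let $X$ solve (12). Then $(\prod_ia_i^{w_i})X$ solves it for the inputs $a_iA_i$, and $X^{-1}$ solves it for the inputs $A_i^{-1}$. Permuting the pairs $(w_i,A_i)$ does not change the equation. Also, $\ell(X)=(1-t)\ell(X)+t\sum_iw_i\ell(A_i)$. This proves (P2), (P8), (P3) and (P9), and Lemma 4.4 gives the other properties.

For the estimate, we may assume by congruence that $X=I_m$. Monotonicity and idempotence give $e^{-\Delta}A_i\preceq I_m\preceq e^\Delta A_i$, so $\|\log A_i\|\le\Delta$ in the operator norm. Put $S=\sum_iw_i\log A_i$.

If $t\Delta>1$, then $\|S\|\le\Delta\le\eta$. If $t\Delta\le1$, we use (12), (P10) and the bound $e^u\le1+u+u^2$ for $|u|\le1$. For both signs they give
$$I_m\preceq\sum_iw_iA_i^{\pm t}\preceq(1+t^2\Delta^2)I_m\pm tS,$$
so again $\|S\|\le\eta$. Applying (11) to $B_i=e^{-\eta}A_i$ and to $B_i=e^{-\eta}A_i^{-1}$, we obtain $e^{-\eta}I_m\preceq\Lambda_w(\mathbf A)\preceq e^\eta I_m$. $\square$

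## References

[1] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26:576–594, 1969.

[2] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 26:203–241, 1979.

[3] T. Ando, C.-K. Li, and R. Mathias. Geometric means. *Linear Algebra Appl.*, 385:305–334, 2004.

[4] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[5] D. Bini, B. Meini, and F. Poloni. An effective matrix geometric mean satisfying the Ando–Li–Mathias properties. *Math. Comp.*, 79:437–452, 2010.

[6] H. Fawzi and J. Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra Appl.*, 513:240–263, 2017.

[7] H. Fawzi, J. Saunderson, and P. A. Parrilo. Equivariant semidefinite lifts and sum-of-squares hierarchies. *SIAM J. Optim.*, 25:2212–2243, 2015.

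[8] J. W. Helton, J. Nie, and J. S. Semko. Free semidefinite representation of matrix power functions. *Linear Algebra Appl.*, 465:347–362, 2015.

[9] F. Hiai. Operator means deformed by a fixed point method. arXiv:1711.10170.

[10] J. Lawson and Y. Lim. Monotonic properties of the least squares mean. *Math. Ann.*, 351:267–279, 2011.

[11] Y. Lim and M. Pálfia. Matrix power means and the Karcher mean. *J. Funct. Anal.*, 262:1498–1514, 2012.

[12] Y. Nakagawa. NC integral representation for multivariate operator means. arXiv:2612.43660.

[13] M. Pálfia. Löwner's theorem in several variables. arXiv:1405.5076.

[14] F. Poloni. Constructing matrix geometric means. arXiv:0906.3132.

[15] G. Sagnol. On the semidefinite representation of real functions applied to symmetric matrices. ZIB-Report 12-50, revised July 2013.

[16] T. Yamazaki. The Riemannian mean and matrix inequalities related to the Ando–Hiai inequality and chaotic order. *Oper. Matrices*, 6:577–588, 2012.

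[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.

## Appendix

*Proof of the size bound in Theorem 4.5.* Let $\mu_n$ be the largest size of a network $M_\Omega$ constructed in Proposition 4.3 for words of length at most $n$. Put $n'=\lceil n/2\rceil$.

In Step 1, the orbit $\Omega''$ determines $\Omega'$, because the total number of occurrences of each letter is fixed by $\Omega$. The orbits $\Omega''$ of distinct pieces are therefore disjoint, and together they contain at most $4^{n'}\le2^{n+1}$ words. So $\Theta^\Omega$ uses $O(2^n)$ means of size at most $\mu_{n'}$, and one nested mean with $O(2^n)$ arguments and denominator at most $4^n$. Its size is $O(n2^n(\mu_{n'}+1))$.

The families $R^{r,s}$ have at most $4^n$ members in total, each of size at most $n2^n$. They are built once and shared by all $c$.

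Each of the at most $2^n$ equations (9) uses at most $n^2$ means of type $\Theta$. It uses $O(n^4)$ further nodes for $\mathcal N_\pi$ and $\sharp_\varepsilon$, whose denominators are at most $n!$. The final harmonic mean has fewer than $2^n$ nodes. Hence
$$\mu_n=O\big(n^34^n(\mu_{n'}+1)+n8^n\big).$$
Put $\nu_n=\max(1,16^{-n}\mu_n)$. Since $4^n16^{n'}\le4\cdot16^n$, we have $\nu_n\le Cn^3\nu_{n'}$ for an absolute constant $C\ge1$. Iterating down to $\nu_1=1$ gives
$$\mu_n\le16^n(Cn^3)^{\lceil\log_2n\rceil}=O(17^n).$$

In (10), each $F_P$ is built once. There are at most $3^N$ pairs $(P,c)$, and each ratio $w(P\setminus c)/w(P)$ has denominator at most $\beta$. So $F$ has size at most
$$\sum_{n=2}^N\binom Nn\mu_n+3^{N+1}\lceil\log_2\beta\rceil=O(18^N+3^N\log\beta).$$
The network of $G_w$ has twice as many nodes, plus one. $\square$

*Proof of Proposition 4.7.* Let $\delta_1,\dots,\delta_d$ be the row degrees. Suppose that each $\delta_r$ has more than $3N/4$ coordinates equal to one number $\theta_r$.

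If a variable occurs in the entry $(r,s)$, then more than $N/2$ coordinates of its degree equal $\theta=(\theta_r+\theta_s)/2$. So $\theta$ depends only on the variable. It is $0$ for $a_i$, since $N\ge3$, and it is $1/N$ for $x$. Multiplying every variable by its factor $2^\theta$ amounts to a congruence by $\operatorname{Diag}(2^{\theta_r/2})$, and so preserves feasibility. From a feasible point with $a=(1,\dots,1)$ and $x=1$ we obtain one with the same $a$ and $x=2^{1/N}$. This is a contradiction.

Hence some $\delta_r$, viewed as a function on $[N]$, has all its level sets of cardinality at most $3N/4$. Some union $U$ of these level sets satisfies $N/4\le|U|\le3N/4$. Indeed, we may take a level set of cardinality at least $N/4$ if there is one, and otherwise add level sets until this cardinality is first reached.

Every permutation fixing $\delta_r$ preserves $U$. The orbit of $\delta_r$ therefore has at least $\binom N{|U|}\ge\binom N{\lceil N/4\rceil}$ elements, and all of them are row degrees. Since $\binom Nj\ge2^j$ for $j\le N/2$, the bound follows.

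It remains to grade our network. Put $e_P=|P|^{-1}\sum_{i\in P}e_i$. Give the degree $e_P$ to all nodes of the copy of $M_{\mathcal C_n}$ that defines $F_P$. In the tree that defines $B_{P,c}$, give a node of exponent $u$ the degree $(1-u)e_c+ue_{P\setminus c}$. The root of this tree then has degree $e_P$. Use the same degrees in the dual network, and give the last node the degree $e_{[N]}$.

The two rows of a $\sharp$-node receive the degrees of its children. Any other node has the same degree as its children, and its rows receive that degree. This is a grading. Since the trees depend only on $|P|$, and all pairs $(P,c)$ in (10) occur, the set of row degrees is invariant under permutations. $\square$
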